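# A Dichotomy for Exact Maximum Entropy Reasoning with Epistemic Postulates and Linear Atomic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In epistemic probabilistic argumentation, an argument is accepted if its probability exceeds 1/2. Potyka showed that maximum entropy probabilities under linear atomic constraints can be computed in polynomial time, but the method is numerical and does not decide acceptance. We classify the complexity of acceptance for every language that extends the standard linear postulates and partial probability assignments by linear atomic inequalities with rational coefficients. A test on the coefficients divides these inequalities into tame and wild ones. If all are tame, the maximum entropy probabilities are rational and can be read off from the entailment bounds. A single wild inequality, such as $\pi(A)+\pi(B)\le 0.99$, makes acceptance polynomial-time Turing equivalent to PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit. It also admits probabilities that exceed 1/2 by a doubly exponentially small amount.

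## 1 Introduction

Abstract argumentation [6] evaluates arguments by looking only at the relations between them. The epistemic approach [22, 12] adds degrees of belief. Postulates derived from the graph restrict these degrees, a partial assignment fixes some of them, and an argument is accepted if its degree exceeds $1/2$. Usually many probability functions remain, and Hunter and Thimm [12] proposed choosing among them by the principle of maximum entropy.

Potyka [15] identified a tractable fragment of this approach. If all constraints are linear in the probabilities of single arguments, then satisfiability and entailment are small linear programs, and maximum entropy reasoning is a small convex program. The fragment contains the standard linear postulates and many other constraints, some of which have since been used in legal reasoning [13].

The convex program is solved by interior-point methods, so the maximum entropy result is a result about approximation. Acceptance, however, is defined by an exact comparison, and the threshold $1/2$ is also the value that maximum entropy gives to arguments about which nothing is known. We ask for which constraints the result can be improved so that it decides acceptance.

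After the preliminaries in Section 2, we state the answer in Section 3. It covers all extensions of the standard postulates and partial assignments by rational linear atomic inequalities, which we divide into *tame* and *wild* ones. In Section 4, we show that with tame inequalities, maximum entropy accepts exactly those arguments that every satisfying probability function accepts. Exact reasoning is then polynomial, and for the standard postulates alone it takes a near-linear number of arithmetic operations.

Section 5 contains our main result, a lower bound for every wild inequality. Together with the justifiability postulate and partial assignments, any one of them makes acceptance PosSLP-hard. It also yields knowledge bases with $n$ arguments in which the first $2^{\Omega(n)}$ binary digits of a probability do not distinguish it from $1/2$. This second statement needs no complexity assumption. For example, the coherence inequality $\pi(A)+\pi(B)\le 1$ is tame, but it becomes wild if 1 is replaced by any smaller positive rational. In Section 6, we prove a matching upper bound for the whole fragment.

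## 2 Background

A bipolar argumentation framework consists of a finite set $\mathcal A$ of arguments, an attack relation and a support relation. We write $\mathrm{Att}(A)$ and $\mathrm{Sup}(A)$ for the attackers and supporters of $A$. A probability function $P$ is a distribution on the subsets of $\mathcal A$, and $P(F)$ is the probability that the formula $F$ holds. $P$ *accepts* $F$ if $P(F)>1/2$ and *rejects* $F$ if $P(F)<1/2$.

A *linear atomic constraint* is an inequality $\sum_i c_i\pi(A_i)\le c_0$, where $\pi(A)$ stands for the probability of $A$. All coefficients are rational. A *literal* is an argument or its negation, and $\pi(\neg A)$ abbreviates $1-\pi(A)$. A *partial assignment* is a set of constraints $\pi(A)=c$. We write the postulates from [12, 15] as follows.

- **COH:** $\pi(\neg A)+\pi(\neg B)\ge 1$ whenever $A$ attacks $B$.
- **OPT:** $\pi(A)+\sum_{B\in \mathrm{Att}(A)}\pi(B)\ge 1$ for all $A$.
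- **JUS:** both COH and OPT.
- **S-COH:** $\pi(\neg A)+\pi(B)\ge 1$ whenever $A$ supports $B$.
- **PES:** $\pi(\neg A)+\sum_{B\in \mathrm{Sup}(A)}\pi(B)\ge 1$ for all $A$.

The other linear postulates in [15] either restrict OPT or PES to some of the arguments, or bound the probability of a single argument. We call all of these the *standard postulates*.

A *labelling* is a map $L:\mathcal A\to[0,1]$. Let $\varphi(x)=x\ln x+(1-x)\ln(1-x)$. We use the following results of Potyka [15, Sections 4 and 7.1] for a satisfiable set of linear atomic constraints.

1. The satisfying labellings are exactly the vectors $(P(A))_{A\in\mathcal A}$ of the satisfying probability functions. Hence the *entailment interval*, the range of $P(A)$ over these functions, can be computed by linear programming.
2. A unique satisfying labelling $L^*$ minimizes $\sum_A\varphi(L(A))$.
3. The satisfying probability function $P^*$ of maximum entropy makes all arguments independent, with $P^*(A)=L^*(A)$.

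**Example 2.1.** Under the constraint $\pi(A)+2\pi(B)\le 1$, the probability $y=L^*(B)$ satisfies $8y^3-8y^2+5y-1=0$. This polynomial has no rational root.

A *straight-line program* is a sequence $w_0=1,w_1,\dots,w_s$ in which every later entry is specified as the sum, difference or product of two earlier entries. **PosSLP** asks whether $w_s>0$. Allender et al. [1] showed that $\mathsf P^{\mathrm{PosSLP}}$ consists of the problems that can be decided in polynomial time when exact arithmetic and comparisons on rationals have unit cost. PosSLP lies in the counting hierarchy [1] and is not known to be in NP. Under a conjecture on radicals of polynomials, it is not in BPP unless $\mathsf{NP}\subseteq\mathsf{BPP}$ [5].

## 3 Tame and Wild Constraints

A *scheme* is a linear atomic constraint over placeholders, and an *instance* substitutes arguments for the placeholders. By negating placeholders and reordering, we can write every scheme as

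$$a_1\pi(\ell_1)+\dots+a_k\pi(\ell_k)\ge\theta,\qquad 0<a_1\le\dots\le a_k, \tag{1}$$

with literals $\ell_i$ over distinct placeholders.

**Definition 3.1.** The scheme (1) is *wild* if $k\ge2$ and
$$\frac{a_1+a_2}{2}<\theta<a_1+\dots+a_k .$$
Otherwise it is *tame*.

Intuitively, a wild scheme can force two literals to share the cost of moving above $1/2$.

**Example 3.2.** Assignments and all standard postulates consist of tame constraints. The weighted constraints $w\pi(A)\le\pi(B)$ and $\pi(B)\le1-w\pi(A)$ with $0<w\le1$ from [13] are tame as well. The following schemes are wild:

- $\pi(A)+\pi(B)\le c$ for $0<c<1$;
- $\pi(A)\le 1-\pi(B)-\pi(C)$, the converse of OPT for two attackers;
- the collective support constraint $\sum_i w_i\pi(A_i)\le\pi(B)$ from [13], with at least two positive weights and $\sum_i w_i\le1$.

For a set $\Gamma$ of schemes, a *$\Gamma$-knowledge base* consists of a framework, a selection of standard postulates, a partial assignment and finitely many instances of schemes from $\Gamma$. As in [15], the instances may involve any arguments. We consider the following problem.

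**PArgAtACC($\Gamma$):** Given a satisfiable $\Gamma$-knowledge base and a conjunction $Q$ of literals, decide whether $P^*$ accepts $Q$.

**Theorem 3.3.** *Let $\Gamma$ be a set of schemes.*

1. *Suppose that all schemes in $\Gamma$ are tame. In every satisfiable $\Gamma$-knowledge base, $L^*(A)$ is the point of the entailment interval of $A$ that is closest to $1/2$. In particular, $P^*$ accepts an argument if and only if all satisfying probability functions do, and PArgAtACC($\Gamma$) is in* P.
2. *Suppose that $\Gamma$ contains a wild scheme. Then PArgAtACC($\Gamma$) is equivalent to PosSLP under polynomial-time Turing reductions. Moreover:*
   - *(a) It is PosSLP-hard under many-one reductions even if $Q$ is a single argument, the graph has no supports and at most four attackers per argument, the postulate is JUS, and all assigned probabilities come from a finite set that depends only on the scheme.*
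   - *(b) For every $r\ge1$, there is such a knowledge base with $O(r)$ arguments and constraints in which some argument $A$ has $0<P^*(A)-1/2\le 2^{-2^r}$, although some satisfying probability function rejects $A$.*

## 4 Exact Reasoning with Tame Constraints

For labellings $L$ and $L'$, let $L\sqcap L'$ assign to each argument $A$ the median of $L(A)$, $L'(A)$ and $1/2$. The same formula then holds for negated arguments.

**Lemma 4.1.** *If $L$ and $L'$ satisfy an instance of a tame scheme, then so does $L\sqcap L'$.*

*Proof.* The new value of each literal lies between its two old values. This settles the case $k=1$. It also settles the case $\theta\ge\sum_i a_i$, in which all literals must have value 1.

Now let $\theta\le(a_1+a_2)/2$. If two of the $\ell_i$ have a new value of at least $1/2$, the constraint holds. Otherwise there is an index $j$ such that every $\ell_i$ with $i\ne j$ has a new value below $1/2$. That value must be $\max\{L(\ell_i),L'(\ell_i)\}$. By symmetry, assume $L(\ell_j)\le L'(\ell_j)$. Then $(L\sqcap L')(\ell_i)\ge L(\ell_i)$ for all $i$, including $j$, and the constraint holds again. ∎

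*Proof of Theorem 3.3, item 1.* Let $L$ be any satisfying labelling. By Lemma 4.1, $L^*\sqcap L$ is satisfying, and each of its values is at least as close to $1/2$ as that of $L^*$. Since $\varphi$ increases with the distance from $1/2$, uniqueness gives $L^*\sqcap L=L^*$. Thus $L^*(A)$ lies between $1/2$ and $L(A)$ for every satisfying $L$, which is the first claim. The entailment intervals have rational endpoints computable in polynomial time, and $P^*(Q)$ is a product of values of $L^*$. ∎

For the standard postulates, linear programming can be avoided altogether.

**Proposition 4.2.** *For standard postulates and a partial assignment, satisfiability can be decided and $L^*$ can be computed with $O(m\log m)$ arithmetic operations and comparisons, where $m$ counts the arguments, edges and assignments.*

*Proof.* Every constraint is an upper bound on one literal or a clause $\sum_i\pi(\ell_i)\ge1$. The total length is $O(m)$. We maintain an upper bound $u(\ell)$ for each literal, initially the best given one, or 1.

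As in Knuth's version of Dijkstra's algorithm [14], we repeatedly *settle* an unsettled literal with least $u$, as long as this value is below $1/2$. When exactly one occurrence $\ell_j$ in a clause remains unsettled, we replace $u(\neg\ell_j)$ by its minimum with $\sum_{i\ne j}u(\ell_i)$. This sum is at least the value just settled, so settled values never change. All bounds hold for every satisfying labelling. If a literal and its negation are both settled, we report unsatisfiability. Otherwise, let $L(\ell)=u(\ell)$ for settled literals and give the remaining arguments the value $1/2$.

Suppose that some $L'$ is satisfying. Then $L(A)$ lies between $1/2$ and $L'(A)$ for all $A$. Hence $L$ respects the given bounds of at least $1/2$, and it respects the smaller ones by construction. For a clause, there are three cases.

- Two occurrences are unsettled. Both have value at least $1/2$.
- None is unsettled. Then $L$ dominates $L'$ on the clause.
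- Exactly one occurrence $\ell_j$ is unsettled, and the others sum to $t$. Either $t\ge1/2$, or $\neg\ell_j$ is settled with a value of at most $t$.

In each case the clause holds. So the constraints are satisfiable if and only if $L$ satisfies them, and then $L=L^*$. A heap gives the running time. ∎

## 5 A Lower Bound for Wild Constraints

Fix a wild scheme (1). All constants in this section, including those in $O(\cdot)$, depend only on this scheme, and all graphs are subject to JUS. We first use the scheme to express linear equations between small changes in belief. We then obtain multiplication from the third derivative of the entropy.

### 5.1 Taps

A *signal* is an argument $X$ with a partner $\bar X$ such that each is the only attacker of the other. JUS forces $\pi(\bar X)=1-\pi(X)$, and we regard $\bar X$ as a signal too. A signal has a *base* $\beta(X)\in(0,1)$, with $\beta(\bar X)=1-\beta(X)$, and a *deviation* $d(X)=L(X)-\beta(X)$.

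All other arguments will have assigned probabilities. So $L^*$ minimizes the *cost*, which is the sum of $\varphi(L(X))$ over the pairs $\{X,\bar X\}$.

Since the scheme is wild, we can assign rational probabilities to $\ell_3,\dots,\ell_k$ so that it becomes $a_1\pi(\ell_1)+a_2\pi(\ell_2)\ge\theta'$ with $(a_1+a_2)/2<\theta'<a_1+a_2$. Partners provide both polarities of a literal. We can therefore impose, on signals $X,Y$ from different pairs, the constraint

$$\lambda\,\pi(X)+\pi(Y)\le(1+\lambda)p, \tag{2}$$

where $\lambda=a_1/a_2\in(0,1]$ and $p=1-\theta'/(a_1+a_2)\in(0,1/2)$.

A *step of gain $\gamma>0$* from a signal $X$ of base $s$ to a signal $Y$ of base $t$ is a construction that imposes $d(Y)\le\gamma\, d(X)$. Any other condition it imposes must hold for all sufficiently small deviations. We have three kinds of steps.

- **Up**, with gain 1, if $s\le t$. Add an argument $H$ with $\pi(H)=t-s$ that is attacked by $X$ and $\bar Y$. OPT for $H$ says $d(Y)\le d(X)$. COH adds $\pi(X)\le1-t+s$ and $\pi(Y)\ge t-s$, and both are strict at the bases.
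- **Down**, with gain $1/\lambda$, if $\lambda t+(1-s)=(1+\lambda)p$. Impose (2) on $(Y,\bar X)$.
- **Down′**, with gain $\lambda$, if $\lambda(1-s)+t=(1+\lambda)p$. Impose (2) on $(\bar X,Y)$.

**Lemma 5.1.** *To any signal $X$ of base $1/2$ we can attach a fixed finite construction, called a tap, with the following properties.*

1. *It forces $d(Z)=\gamma_Z\, d(X)$ for each of its new signals $Z$, with constants $\gamma_Z$. These values satisfy its constraints whenever $|d(X)|$ is sufficiently small.*
2. *One new signal $Y$, its end, has base $1/4$ and $d(Y)=d(X)$.*
3. *Its cost is a convex function $T(d(X))$ that is analytic near 0 and has $T'''(0)\ne0$.*

*Proof.* Let $t_0=1/4$. As long as $t_j<p$, put $t_{j+1}=1-p-\lambda(p-t_j)$. Then
$$t_j+(1-2p)\le t_{j+1}<1,$$
so the sequence stops at some $t_J\in[p,1)$. By construction, there is a Down step from base $t_{j+1}$ to base $t_j$. Starting at $X$, we follow the bases
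$$\tfrac12\xrightarrow{\text{Up}}1-p\xrightarrow{\text{Down}}p\xrightarrow{\text{Up}}t_J\xrightarrow{\text{Down}}\cdots\xrightarrow{\text{Down}}t_0=\tfrac14$$
through new signals to the end $Y$. The product of the gains is $\lambda^{-(J+1)}$. We correct it to 1 by inserting at the beginning $J+1$ segments
$$\tfrac12\xrightarrow{\text{Up}}1-p\xrightarrow{\text{Down}'}p\xrightarrow{\text{Up}}\tfrac12,$$
again through new signals. Finally, we add an Up step from $Y$ back to $X$.

The steps form a cycle whose gains have product 1. Hence each of their inequalities must be tight, which proves items 1 and 2. The cost is
$$T(t)=\sum_Z\varphi(\beta(Z)+\gamma_Zt).$$
If $T'''(0)=0$, insert one more signal of base $1/4$ after $Y$ by an Up step. This adds $\varphi'''(1/4)\ne0$ to $T'''(0)$. ∎

### 5.2 Equations and Products

Let $X_1,\dots,X_4$ be signals of base $1/2$, not necessarily distinct. We can impose the equation $\sum_i d(X_i)=0$ as follows. Attach a new tap to each $X_i$, and let the four ends attack a new argument with assigned probability 0. Since the ends have base $1/4$, OPT says $\sum_i d(X_i)\ge0$, and COH is vacuous. Repeat this with the partners $\bar X_i$.

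The cost of the equation is $\sum_i\hat T(d(X_i))$, where $\hat T(t)=T(t)+T(-t)$ is even.

**Lemma 5.2.** *There are constants $\mu,\nu>0$ with the following property. For $\sigma=\pm1$ and any three signals of base $1/2$, with deviations $u,v,w$, there is a product gadget of constant size whose new deviations are forced to be linear functions of $u,v,w$. It is satisfied for all sufficiently small $u,v,w$. Its cost $G_\sigma(u,v,w)$ is symmetric, convex and minimal at the origin. For small $m=\max\{|u|,|v|,|w|\}$,*

$$\frac{\partial G_\sigma}{\partial u}=\mu u\,(1+O(m^2))-\nu\sigma vw\,(1+O(m^2)). \tag{3}$$

*Proof.* Consider the four vectors $\varepsilon\in\{\pm1\}^3$ with $\varepsilon_1\varepsilon_2\varepsilon_3=-\sigma\operatorname{sign}T'''(0)$. For each of them, add a signal $C_\varepsilon$ of base $1/2$, the equation
$$d(C_\varepsilon)=\varepsilon_1u+\varepsilon_2v+\varepsilon_3w,$$
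and one further tap on $C_\varepsilon$. Negative signs in the equation are realized by partners. With $F(t)=\varphi(1/2+t)+\hat T(t)+T(t)$, the cost is
$$G_\sigma=\sum_\varepsilon F(\varepsilon_1u+\varepsilon_2v+\varepsilon_3w)+4\hat T(u)+4\hat T(v)+4\hat T(w).$$

This function is convex and symmetric. It is also invariant under changing the signs of any two variables. So in each monomial of its power series, the three exponents have the same parity. In particular, there is no linear term, and the origin is a minimum.

The terms of degrees two and three are $\frac\mu2(u^2+v^2+w^2)$ and $-\nu\sigma uvw$, where
$$\mu=4F''(0)+4\hat T''(0)>0,\qquad \nu=4|F'''(0)|=4|T'''(0)|>0.$$
The series consists of a series in $u^2,v^2,w^2$, plus $uvw$ times another such series. Differentiating gives (3). ∎

Intuitively, the gadget pulls $u$ towards a multiple of $vw$. It also pulls on $v$ and $w$, so it does not compute in one direction only. We will make the deviations shrink so quickly that this feedback cannot change the final sign.

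### 5.3 Simulating Straight-line Programs

*Proof of Theorem 3.3, items 2(a) and 2(b).* Let $w_0,\dots,w_s$ be a straight-line program. By replacing its output $w$ with $2w-1$, we may assume that $w_s$ is odd. With $\Lambda=2^{2^s}$, we have $|w_i|\le\Lambda-1$ for all $i$. Put $r=2s+4$.

**Construction.** We form a layered circuit. Each of the layers $0,\dots,r$ has one gate, with value $w_0=1$. For $1\le i\le s$, layer $r+i$ has gates with values $w_0,\dots,w_i$. Using $w_k=w_kw_0$ and $w_k\pm w_l=w_kw_0\pm w_lw_0$, we write every gate outside layer 0 as a sum of at most two *terms* $\sigma ab$. Here $\sigma=\pm1$, and $a,b$ are gates of the previous layer. Up to layer $r$, each gate is the square of its predecessor.

Each gate $g$ becomes a signal of base $1/2$ with deviation $z_g$. We assign the deviation $\delta$ to the gate in layer 0, where $\delta>0$ is a sufficiently small rational constant. We assign the deviation 0 to one more signal $O$ of base $1/2$.

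For every term $\sigma ab$ of $g$, we add a product gadget with sign $\sigma$ on $(g,a,b)$. We then add gadgets on $(g,O,O)$ until every gate outside layer 0 fills the same number $D\ge3\nu/\mu$ of gadget positions, counted with multiplicity. The knowledge base has polynomial size and obeys the restrictions in item 2(a).

The free deviations $z_g$ determine the whole labelling. All choices of them in a cube of constant radius around 0 are satisfying. Up to a constant, the cost is the sum of the gadget costs and the terms $\varphi(1/2+z_g)$.

**The optimum is interior.** From now on, $z$ denotes the optimum. Every summand of the cost is minimal at zero, and $\varphi(1/2+t)\ge\varphi(1/2)+2t^2$. If we set all free deviations to zero, only the gadget that joins layers 0 and 1 exceeds its minimum, and it does so by $O(\delta^2)$. Hence $|z_g|=O(\delta)$ for all $g$. For small $\delta$, the optimum is therefore an interior point, and all partial derivatives of the cost vanish there.

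**The optimum approximately evaluates each gate.** Let $m_j$ be the largest $|z_g|$ in layer $j$, and let it be zero beyond the last layer. Put $\gamma=\nu/(D\mu+4)$, so that $\gamma\le1/3$ and $\gamma D\le\nu/\mu$. We have $\varphi'(1/2+t)=4t(1+O(t^2))$. By (3), stationarity at a gate $g$ in layer $j\ge1$ reads

$$z_g(1+\alpha)=\gamma\sum_{\text{terms }\sigma ab\text{ of }g}\sigma z_az_b(1+\alpha)\;+\;\gamma\sum\sigma z_hz_c(1+\alpha). \tag{4}$$

Each $\alpha$ denotes a possibly different quantity of order $O(\max\{m_{j-1},m_j,m_{j+1}\}^2)$. The last sum runs over the at most $D$ uses of $g$ in terms $\sigma gc$ of gates $h$ in layer $j+1$. Its contribution to (4) is $O(m_jm_{j+1})$.

Applying (4) to a gate that attains $m_j$ gives
$$m_j(1-O(\delta^2))\le 2\gamma m_{j-1}^2(1+O(\delta^2))+O(\delta)\,m_j.$$
For small $\delta$, it follows that
$$m_j\le3\gamma m_{j-1}^2\le m_{j-1}^2,\qquad\text{and hence}\qquad m_j\le\delta^{2^j}.$$
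Thus $\alpha=O(m_{j-1}^2)$ and $m_jm_{j+1}\le3\gamma m_{j-1}^6$. Substituting these bounds into (4), we obtain

$$\Big|z_g-\gamma\sum_{\text{terms }\sigma ab\text{ of }g}\sigma z_az_b\Big|\le C\gamma\,m_{j-1}^4, \tag{5}$$

where $C$ depends neither on the program nor on $\delta$. We take $\delta\le1/2$ with $C\delta\le1$.

**The errors do not change the sign.** By (5) and induction, the deviations in layers $0,\dots,r$ are positive. Let $t_0>0$ be the deviation in layer $r$, and put $t_i=\gamma t_{i-1}^2$. For a gate $g$ in layer $r+i$, let $y_g=z_g/t_i$. Let $e_i$ be the largest difference in this layer between $y_g$ and the integer value of $g$. Then $e_0=0$.

Put $\xi=2^{-2^r}$, so that $Cm_j^2\le\xi$ for $j\ge r$. If $e_{i-1}\le1$, then $|y_a|\le\Lambda$ throughout layer $r+i-1$. Dividing (5) by $t_i$ then gives
$$\Big|y_g-\sum\sigma y_ay_b\Big|\le\xi\Lambda^2,\qquad\text{and therefore}\qquad e_i\le4\Lambda e_{i-1}+\xi\Lambda^2 .$$
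Since $2^r=16\cdot4^s>s(2^{s+1}+3)$, we have $\xi(5\Lambda^2)^s<1$. Induction now shows $e_i\le\xi(5\Lambda^2)^i<1$ for all $i\le s$.

As $w_s$ is a nonzero integer, the deviation of the output gate has the sign of $w_s$. So $P^*$ accepts the output signal if and only if $w_s>0$. This proves item 2(a).

For item 2(b), take any $r$ and use only the layers $0,\dots,r$. Then $D$ can be a constant, and the knowledge base has $O(r)$ arguments and constraints. The last gate has a deviation in $(0,2^{-2^r}]$ at the optimum. Small negative deviations are satisfying as well. ∎

## 6 A Matching Upper Bound

The following theorem completes the proof of Theorem 3.3.

**Theorem 6.1.** *Given a satisfiable set of linear atomic constraints, a conjunction $Q$ of literals and a rational $t$, the sign of $P^*(Q)-t$ can be found in polynomial time with an oracle for PosSLP.*

By [1], we may count exact arithmetic operations and comparisons as single steps. We use four known results.

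- **(A)** For rational $a\in[2^{-K},2^K]$, the arithmetic-geometric mean method [4], with square roots evaluated by Newton's method, gives $\ln a$ up to $2^{-K}$ in $(\log K)^{O(1)}$ steps.
- **(B)** Given $w\in\mathbb Q^k$ and an integer $U$, one can find in $\mathrm{poly}(k,\log U)$ steps an integer vector $\bar w$ of bit size $\mathrm{poly}(k,\log U)$ such that $w\cdot u$ and $\bar w\cdot u$ have the same sign for all integer $u$ with $\|u\|_1\le U$ [9].
- **(C)** Given a strong separation oracle, a point of a nonempty rational polytope can be found in time polynomial in its dimension and a bound on the bit size of its vertices [10, Theorem 6.4.1].
- **(D)** Suppose a real number is the only solution of an existential formula with $N$ quantified variables, whose integer polynomials have degree at most $d\ge2$ and coefficients of at most $\tau$ bits. Then it is a root of a nonzero integer polynomial with coefficients of $\tau d^{O(N)}$ bits [2, Theorem 14.16].

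We clear denominators and let $x\in\mathbb R^N$ list the values $L(A)$ and $1-L(A)$, indexed by a set $E$, followed by the slacks of the constraints. The optimum $x^*$ minimizes
$$f(x)=\sum_{i\in E}f_i(x_i),\qquad f_i(a)=a\ln a,$$
over the *feasible* set $\{x\ge0: Mx=b\}$, where $M$ and $b$ are integral.

Let $\kappa\ge\max\{N,16\}$ be an integer of polynomial bit size that bounds the absolute values of all subdeterminants of $(M\mid b)$. Norms are maximum norms from now on. Feasible points have norm at most $\kappa^2$, and $\|g\|\le\kappa^2\|g_E\|$ for $g\in\ker M$. We write $M_R$ for the columns of $M$ indexed by $R$. We fix a target accuracy $\epsilon=2^{-K}$ and call a procedure *efficient* if its number of steps is polynomial in the input size and $\log K$.

**Lemma 6.2.** *Let $W$ be the kernel or row space of some $M_R$, and let $0\ne y\in W$. There is a nonzero $g\in W$ such that $g_iy_i>0$ and $|y_i|\ge\|y\|/\kappa^2$ whenever $g_i\ne0$.*

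*Proof.* By [17], $y$ is a sum of at most $N$ *elementary* vectors of $W$, that is, nonzero vectors of minimal support, whose nonzero entries agree in sign with $y$. By Cramer's rule, each is a multiple of an integer vector with entries bounded by $\kappa$. Take a summand of largest norm. ∎

We first show how to improve a given point by an exponential factor, however close it already is to $x^*$.

**Lemma 6.3.** *Given a feasible $p$ and a rational $\eta\in(0,1/4]$ of polynomial bit size, we can efficiently find a feasible $q$ and a number $\rho$ with*
$$\|q-x^*\|\le\rho\le\max\{\eta\|p-x^*\|,\epsilon\}.$$

*Proof.* For $\epsilon/2\le\Delta\le2\kappa^2$, let $x^\Delta$ minimize $f$ among the feasible points within distance $\Delta$ of $p$. We begin by finding a feasible $q^\Delta$ with $\|q^\Delta-x^\Delta\|\le\eta\Delta/4$.

**Discretization.** Put $G=\lceil4\kappa^2/\eta\rceil$ and $h=\Delta/G$. The grid for coordinate $i$ consists of the nonnegative numbers $p_i+kh$ with $k\in\mathbb Z$ and $|k|\le G$. For $i\in E$, replace $f_i$ by a continuous piecewise linear function whose slope on a cell $[a,a+h]$ lies strictly between $f_i'(a)$ and $f_i'(a+h)$. By (A), we can compute such a slope when needed, by approximating $f_i'(a+h/2)$ within $h/(8\kappa^2)$. The resulting objective $\tilde f$ is convex. Let $q^\Delta$ minimize it subject to $Mx=b$, with each coordinate in the range of its grid.

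Suppose that $y=x^\Delta-q^\Delta$ has norm greater than $\kappa^2h$, and take $g\in\ker M$ from Lemma 6.2. Then $|y_i|>h$ on the support of $g$. So $g$ is a feasible direction at $q^\Delta$, and $-g$ is one at $x^\Delta$, in the respective problems. Comparing slopes term by term, the directional derivative satisfies
$$\tilde f'(q^\Delta;g)<\sum_{i\in E,\ g_i\ne0}g_if_i'(x^\Delta_i)\le0.$$
The last inequality is the optimality of $x^\Delta$, which also excludes infinite terms. This contradicts the optimality of $q^\Delta$. Hence $\|y\|\le\kappa^2h\le\eta\Delta/4$.

**Computing $q^\Delta$.** In the coordinates $d=(x-p)/h$, the constraints are $Md=0$ and integer bounds, and all breakpoints are integers. Each vertex of the polytope $S$ of minimizers is therefore determined by $Md=0$ and by setting some coordinates to integers in $[-G,G]$. It has polynomial bit size. By (C), it suffices to give a separation oracle for $S$.

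If the query point $d$ violates a constraint, we return that constraint. Otherwise, let $w_i^-\le w_i^+$ be the one-sided slopes at $d$. We take them to be equal at the ends of a grid and zero outside $E$. Up to a positive factor, the directional derivative is
$$\Psi(u)=\sum_i\max\{w_i^-u_i,\,w_i^+u_i\}.$$
Apply (B) to the vector of all slopes, and define $\bar\Psi$ in the same way from the rounded slopes. A bound $U$ of polynomial bit size ensures that $\bar w^-\le\bar w^+$. It also ensures that $\Psi$ and $\bar\Psi$ have the same sign on the elementary vectors of $\ker M$, and on $v-d$ for all vertices $v$ of $S$.

Both functions are additive on decompositions as in Lemma 6.2, and the summands of a feasible direction are feasible. So $d\in S$ if and only if $\bar\Psi\ge0$ on all feasible directions, which we test by linear programming. If $d\notin S$, every vertex $v$ of $S$ satisfies $\bar w^+\cdot(v-d)\le\bar\Psi(v-d)<0$. Thus $\bar w^+$ separates $d$ from $S$.

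**Choosing $\Delta$.** Let $a=\|p-x^*\|$. By convexity, $\|x^\Delta-p\|=\min\{a,\Delta\}$, and $x^\Delta=x^*$ if $a\le\Delta$. Call $\Delta$ *large* if $\|q^\Delta-p\|\le3\Delta/4$. If $\Delta$ is large, then $x^\Delta=x^*$. If it is not, then $a\ge\Delta/2$.

Consider the numbers $2\kappa^22^{-k}$, from $k=0$ down to the first one that is at most $\epsilon$. The first of them is large. If the last is large, return its point and $\rho=\epsilon$. Otherwise, binary search on $k$ finds a large $\Delta$ such that $\Delta/2$ is not large. Return $q^\Delta$ and $\rho=\eta\Delta/4\le\eta a$. ∎

Repeating Lemma 6.3 would take too long to reach doubly exponential accuracy. The next lemma skips over a gap between the sizes of the coordinates.

**Lemma 6.4.** *Let $p$ be feasible with $\|p-x^*\|\le\rho$, where $\epsilon<\rho\le\kappa^{-3}$. Suppose that the coordinates split into $R=\{i:p_i\ge\kappa^6\rho\}$ and $Z=\{i:p_i<2\rho\}$. Then we can efficiently find a feasible $p'$ with $\|p'-x^*\|\le\kappa^2\|x_Z^*\|+\epsilon$.*

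*Proof.* The system $M_Ry=b$ is solvable. Otherwise $(M_R\mid b)$ would have a nonzero minor of order $\operatorname{rank}M_R+1$. Substituting $b=M_Rp_R+M_Zp_Z$ would bound this integer by $2\kappa^2\rho<1$ in absolute value. Hence $M_Rd=M_Zp_Z$ is solvable too, and a basic solution has $\|d\|\le2\kappa^2\rho$. The point $x^0$ with $x_R^0=p_R+d$ and $x_Z^0=0$ is feasible.

Let $\hat x$ minimize $f$ among the feasible points that vanish on $Z$. We claim that
$$\|\hat x-x^*\|\le\kappa^2\|x_Z^*\|.$$
Otherwise, Lemma 6.2 applied to $x^*-\hat x$ gives a vector $g$ that vanishes on $Z$. For small $t>0$, the points $\hat x+tg$ and $x^*-tg$ are feasible for the respective problems. By strict convexity, their values of $f$ have a smaller sum than $f(\hat x)+f(x^*)$, a contradiction.

Since $\|x_Z^*\|\le3\rho$, it follows that $\|x^0-\hat x\|\le6\kappa^2\rho$ and that $\hat x_i\ge\kappa^6\rho/2$ on $R$.

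We approximate $\hat x$ by Newton's method, starting at $x^0$ and working only with the coordinates in $R$. For the current point $x$, let
$$\omega=\max_{i\in E\cap R}|x_i/\hat x_i-1|.$$
Initially $\omega\le12\kappa^{-4}$. Compute numbers $l_i$ within $\epsilon'=\epsilon/(16\kappa^4)$ of $\ln x_i$. By solving a linear system, find the $d\in\ker M_R$ that minimizes
$$\sum_{i\in E\cap R}\Big((1+l_i)d_i+\frac{d_i^2}{2x_i}\Big),$$
and put $x^+=x+d$.

Define $y_i=l_i+d_i/x_i-\ln\hat x_i$ on $E\cap R$, and $y_i=0$ elsewhere. By the optimality conditions for $d$ and $\hat x$, the vector $y$ lies in the row space of $M_R$. For $\omega\le1/4$, Taylor's theorem gives
$$y_i=\frac{x_i^+-\hat x_i}{x_i}+r_i,\qquad|r_i|\le\omega^2+\epsilon'\qquad(i\in E\cap R).$$
If $\|y\|>\kappa^2(\omega^2+\epsilon')$, Lemma 6.2 yields a nonzero vector in the row space whose nonzero entries agree in sign with $x^+-\hat x$. This is impossible, because $x^+-\hat x\in\ker M_R$. We conclude that $\omega^+\le2\kappa^2(\omega^2+\epsilon')$.

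Thus $\zeta=2\kappa^2\omega$ starts below $1/4$ and satisfies $\zeta^+\le\zeta^2+\epsilon/4$. After $O(\log K)$ iterations we have $\zeta\le\epsilon$, and so $\|x-\hat x\|\le\kappa^2\omega\le\epsilon$. Since $\hat x_i>\epsilon$ on $R$, this point is feasible. ∎

*Proof of Theorem 6.1.* We first approximate $x^*$ within $\epsilon$. Put $\eta=1/(8\kappa^8)$. Linear programming and Lemma 6.3 give a feasible $p$ with an error bound $\rho\le\max\{\kappa^{-3},\epsilon\}$. While $\rho>\epsilon$, we perform the following round.

Let $R=\{i:p_i\ge\kappa^6\rho\}$, let $Z$ be its complement, and let $\tau=\|x_Z^*\|\le(\kappa^6+1)\rho$. If some $i\in Z$ has $p_i\ge2\rho$, then $\tau\ge\rho$, and we put $p'=p$. Otherwise we obtain $p'$ from Lemma 6.4. In both cases, $\|p'-x^*\|\le\kappa^2\tau+\epsilon$. Applying Lemma 6.3 to $p'$ gives the next point and its error bound $\rho^+$.

If $\rho^+>\epsilon$, then
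$$\rho^+\le2\eta\kappa^2\tau=\frac{\tau}{4\kappa^6}\le\rho.$$
So the next set $R$ contains every $i$ with $x_i^*\ge\tau/2$. This includes the old set $R$ and an index of $Z$ that attains $\tau>0$. Hence there are at most $N+1$ rounds.

It remains to choose $K$. Now let $R$ be the support of $x^*$. Every $g\in\ker M$ has $\sum_{i\in E}g_i=0$. By the optimality conditions, $x^*$ is therefore the only solution of $Mx=b$ that is positive on $R$, is zero elsewhere, and satisfies
$$\prod_{i\in E\cap R}x_i^{g_i}=1$$
for all $g$ in a basis of $\ker M_R$. We can choose an integer basis with entries bounded by $\kappa$. After clearing negative exponents, these equations have degree at most $\kappa^2$.

We may assume that $Q$ mentions each argument at most once, so that $P^*(Q)$ is a product of coordinates of $x^*$ indexed by $E$. By (D) and Cauchy's root bound, $P^*(Q)-t$ is either zero or at least $2^{-2^{q}}$ in absolute value, where $q$ is a fixed polynomial in the input size. Taking $K=2^q+N+2$, we approximate $P^*(Q)$ within a quarter of this gap in polynomially many steps. This determines the sign. ∎

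## 7 Related Work

The closest work is [15], which provides the fragment, the reduction to labellings and the numerical algorithm. Its hardness results concern non-atomic constraints, disjunctions of constraints and complex queries. Tatti's hardness result for maximum entropy queries [21] also uses constraints on conjunctions. Our lower bound holds inside the atomic fragment with atomic queries. It is consistent with polynomial-time approximation results such as [15, 19], since the margins in our instances are doubly exponentially small.

Thimm [22] showed that, under JUS alone, the maximum entropy function corresponds to the grounded labelling. Item 1 of Theorem 3.3 extends this sceptical behaviour to partial assignments, supports and weights. Item 2(b) shows that it extends to no further scheme. Classifying constraints by closure properties goes back to Schaefer [18]. Proposition 4.2 is a weighted form of the connection between unit propagation and linear relaxations of clauses [3], implemented with Knuth's algorithm [14].

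PosSLP-hardness is known for other problems that are easy to approximate, including semidefinite feasibility [20]. The idea of evaluating a circuit on doubly exponentially small numbers appears in the work of Etessami and Yannakakis [8]. Průša and Werner [16] encoded general linear equations by simple marginal constraints. Our reduction additionally has to work with an arbitrary wild scheme and account for the entropy of every auxiliary argument.

The upper bound combines proximity arguments of Hochbaum and Shanthikumar [11], the rounding method of Frank and Tardos [9], and a separation of scales in the spirit of Vavasis and Ye [23]. Finishing with Newton's method and a root bound follows [1, 7].

## 8 Discussion and Future Work

For extensions of the standard postulates and partial assignments, one test on the coefficients determines how far the maximum entropy result of [15] can be improved. With tame schemes, exact reasoning is polynomial, but maximum entropy accepts no argument beyond those that entailment already accepts. Every scheme that lets it accept more makes acceptance equivalent to PosSLP. An exact polynomial-time algorithm for such a language exists if and only if PosSLP is in P, which is open. The need for exponentially many digits in methods that rely on absolute approximation is unconditional.

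The lower bound uses OPT, partial assignments and the freedom to place instances of the scheme on chosen arguments. We have not classified languages that lack these features. An interesting remaining case is that of constraints with at most two arguments each, where the equations of Section 5.2 are not available.
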